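# Completeness and minimax rates for linear quantile regression with a nonignorable missing covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a regression whose conditional quantiles are linear at every level. A bounded scalar covariate is missing with a probability that may depend arbitrarily on the covariates, but not further on the outcome. Suppose that the complete cases have a design of full rank and that the slope function of this covariate has moments of all orders. We prove that the full-data law, including the missingness mechanism, is then identified if and only if that slope is not identically zero. No completeness, positivity or smoothness assumption is needed, and no finite number of moments is sufficient.

For nondegenerate models with bounded slopes and noncrossing quantiles on a cube, a linear-programming estimator attains the minimax Wasserstein rate for the joint law of the covariates and the missingness indicator. This rate is $(\log n)^{-1/2}$, and it becomes $\log\log n/\log n$ under exponential tails. If the outcome is also bounded, a variant estimates each moment of the missing covariate at rate $n^{-1/2}$.

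## 1. Introduction

The regression quantiles of Koenker and Bassett (1978) are usually reported at many levels, so that the effect of a covariate can vary in size and sign across the outcome distribution. This paper shows that linearity at all levels has a strong consequence for missing data.

Let $Y$ be an outcome, $Z\in\mathbb R^q$ a fully observed covariate vector, and $X$ a scalar covariate that is seen only when $\delta=1$. With $W=(1,X,Z^T)^T$, the model is
$$
Q_\tau(Y\mid X,Z)=\beta_0(\tau)+X\beta_1(\tau)+Z^T\beta_2(\tau)=W^T\beta(\tau),\qquad 0<\tau<1. \tag{1}
$$
The data are $n$ independent copies of $(Y,\delta X,Z,\delta)$. As in Little and Zhang (2011), Bartlett et al. (2014) and Yuan and Dong (2017), missingness may be nonignorable, subject to
$$
Y\perp\delta\mid X,Z. \tag{2}
$$

Under (2), complete-case analysis (CCA) estimates $\beta(\tau)$ consistently. Yuan and Dong (2017) ask what the incomplete cases can add. They regard the mechanism $P(\delta=1\mid X,Z)$ as not estimable, and instead use a parametric model for $P(\delta=1\mid Y,Z)$ to reduce the variance of CCA. In their application, which fits (1) at nine levels, $X$ measures alcohol consumption. The regression coefficients alone do not say how much the nonrespondents drink, or how drinking affects the chance of answering.

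Such questions can be answered when the conditional laws of $Y$ are *complete*, meaning that different distributions of $X$ produce different mixtures. This is the shadow-variable approach of D'Haultfœuille (2010), Miao and Tchetgen Tchetgen (2018), Yang et al. (2019) and Zuo et al. (2026). Completeness is normally assumed, and it cannot be tested in nonparametric models (Canay et al., 2013).

Sufficient conditions are known for several classes:

- exponential families (Newey and Powell, 2003);
- location and additive-index models (Mattner, 1993; D'Haultfœuille, 2011);
- certain compactly supported kernels (Hu et al., 2017);
- small perturbations of complete families (Hu and Shiu, 2018).

Andrews (2017) gives a genericity result. These results do not decide whether a given model (1) is complete. In (1) the shape of the conditional law changes with $X$, and the law need not have a density or a mean.

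In this paper, we prove that (1) is complete for a bounded scalar $X$ whenever $\beta_1$ is nonzero and has all moments. In particular, every bounded nonzero slope function gives completeness. Within this model, identification reduces to a hypothesis about a regression coefficient, which the complete cases can check. We also construct incomplete models with $\beta_1\ge1$ and any prescribed finite number of moments. For bounded slopes, we then determine the worst-case stability of the inverse problem and the minimax rate. That rate is strictly slower than the rate $\log\log n/\log n$ found by Wu and Yang (2020) for Gaussian location mixtures with bounded means.

The closest earlier argument is the recursive identification of moments in random-coefficient models (Beran and Hall, 1992). Applied to (1), it needs all moments of $Y$, and it breaks down if an odd moment of $\beta_1$ vanishes. We use the noncrossing of quantiles to separate the positive and negative parts of the slope, and a localization argument to dispense with moments of $Y$.

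Section 2 treats identification and stability. Section 3 introduces the estimator and gives its rates. Section 4 concludes, and the Appendix contains the proofs.

## 2. Completeness and identification

We first hold $Z$ fixed and scale $X$ to $[0,1]$. A *quantile line* is a pair $(a,b)$ of real functions on $(0,1)$ such that $a$ and $a+b$ are nondecreasing. For a finite signed measure $\nu$ on $[0,1]$, define
$$
F(y\mid x)=\int_0^1 I\{a(\tau)+xb(\tau)\le y\}\,d\tau,\qquad
\Delta_\nu(y)=\int F(y\mid x)\,d\nu(x),\qquad
\nu_j=\int x^j\,d\nu(x).
$$
The line is *complete* if $\Delta_\nu\equiv0$ implies $\nu=0$. This implies $L^1$, $L^2$ and bounded completeness for every distribution of $X$. We write $b\not\equiv0$ if $b$ is nonzero on a set of positive Lebesgue measure.

**Theorem 2.1.**

(i) *Let $(a,b)$ be a quantile line with $b\not\equiv0$ and $\int_0^1|b|^k\,d\tau<\infty$ for an integer $k\ge1$. Then $\Delta_\nu\equiv0$ implies $\nu_0=\cdots=\nu_k=0$. If the integral is finite for every $k$, the line is complete.*

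(ii) *For every $p>0$, there is an incomplete quantile line with $b\ge1$, with positive continuous conditional densities, and with $\int_0^1(|a|^p+|b|^p)\,d\tau<\infty$.*

For the missing-data problem we use the following conditions.

- **C1** $X$ is bounded. With probability one, $\tau\mapsto W^T\beta(\tau)$ is the left-continuous conditional quantile function of $Y$ given $(X,Z)$.
- **C2** $Y\perp\delta\mid X,Z$.
- **C3** $P(\delta=1,\ W^Tv\ne0)>0$ for every $v\neq0$.
- **C4** $\int_0^1|\beta_1(\tau)|^k\,d\tau<\infty$ for every $k\ge1$.

**Theorem 2.2.** *Suppose that the law of $(Y,X,Z,\delta)$ satisfies C1–C4 and $P(\delta=0)>0$. It is the only law satisfying C1–C2 with its observed-data distribution if and only if $\beta_1\not\equiv0$.*

The mechanism $P(\delta=1\mid X,Z)$ is unrestricted apart from C3, and may vanish on part of the support. The distribution of $X$ is therefore identified even on a range of values that nobody reports.

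**Corollary 2.3.** *Let $X=(X^{(1)},\ldots,X^{(d)})$ have response indicators $\delta=(\delta^{(1)},\ldots,\delta^{(d)})$. Assume C1 and C2, that $W$ is not concentrated on a hyperplane through the origin, and that each of the $d$ slope functions is nonzero and satisfies C4. If the indicators are independent given $(X,Z)$, with $P(\delta^{(j)}=1\mid X,Z)>0$ almost surely, then the full-data law is identified within this model.*

In Corollary 2.3, each response probability may depend on all the covariates, and a single outcome identifies all $d$ mechanisms.

Three examples show that the structural assumptions cannot simply be dropped.

*One quantile level is not enough.* For small $\varepsilon>0$, consider the densities $1+\varepsilon x(2y-1)$ on $[0,1]$. The member at $x=1/2$ is the average of those at $x=0$ and $x=1$, so the family is incomplete. Its median is strictly increasing in $x$. Using that median as the covariate gives a linear median regression with slope one.

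*Quadratic models can be incomplete.* Interpolate the three quantile functions above quadratically in $x$. The interpolant has $\tau$-derivative $1+O(\varepsilon)$, so it is a valid quantile model. It contains the same three linearly dependent laws.

*Two covariates missing together need not be identified.* The family $N(x_1,x_2^2)$ on $[0,1]\times[1,2]$ has linear quantiles. In mean and variance coordinates $(\mu,v)$, the heat equation shows that it annihilates $(\partial_v+\frac12\partial_\mu^2)\phi$ for every smooth $\phi$ supported in the interior. Le et al. (2026) study obstructions of this type.

We next quantify Theorem 2.1. Let $\|\nu\|$ be the total variation norm. For $\nu$ of total mass zero, put
$$
\|\nu\|_{\rm KR}=\sup_{\mathrm{Lip}(\phi)\le1}\int\phi\,d\nu,\qquad
\|\Delta_\nu\|_*=\int\frac{|\Delta_\nu(y)|}{1+y^2}\,dy .
$$
For probability laws, $\|G-G'\|_{\rm KR}$ is the Wasserstein distance of order one.

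**Theorem 2.4.** *Let $M\ge1$, and let $(a,b)$ be a quantile line with $|b|\le M$ and*
$$
\mathrm{Leb}\{\tau:\ |b(\tau)|\ge1/M,\ |a(\tau)|\le M\}\ge1/M .
$$
*If $\nu_0=0$, $\|\nu\|\le1$ and $\|\Delta_\nu\|_*\le\varepsilon$ with $0<\varepsilon\le e^{-3}$, then*
$$
\|\nu\|_{\rm KR}\le \frac{C}{\sqrt{\log(1/\varepsilon)}}. \tag{3}
$$
*If also $\int_0^1e^{|a|/M}d\tau\le M$, then*
$$
\|\nu\|_{\rm KR}\le C\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}. \tag{4}
$$
*The constant $C$ depends only on $M$.*

Lemma 5.2 shows that both orders are sharp when $M$ is large enough.

## 3. The weighted estimation of the covariate distribution

Let $G$ be the law of $(X,Z,\delta)$. Fix $M\ge1$, write $w=(1,x,z^T)^T$, and consider two further conditions.

- **C5** $(X,Z)\in[0,1]^{q+1}$, and $\tau\mapsto w^T\beta(\tau)$ is nondecreasing for every $(x,z)$ in this cube. The smallest eigenvalue of $E(\delta WW^T)$ is at least $1/M$.
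- **C6** The function $\beta_1$ and all coordinates of $\beta_2$ are bounded by $M$ in absolute value. Moreover, $\mathrm{Leb}\{|\beta_1|\ge1/M,\ |\beta_0|\le M\}\ge1/M$.

Let $\mathcal P$ be the class of laws satisfying C1, C2, C5 and C6. Let $\mathcal P_p$ be the subclass with $E|Y|^p\le M$, and $\mathcal P_{\exp}$ the subclass with $\int_0^1e^{|\beta_0|/M}d\tau\le M$.

The first step is the CCA process
$$
\hat\beta(\tau)\in\arg\min_{\beta\in\Theta}\sum_{i=1}^n\delta_i\rho_\tau(Y_i-W_i^T\beta),\qquad \Theta=\mathbb R\times[-M,M]^{q+1},
$$
where $\rho_\tau(u)=u\{\tau-I(u<0)\}$. This is a parametric linear program, so we take $\hat\beta$ to be a step function of $\tau$. We set $\hat\beta=0$ if there is no complete case, and choose all minimizers measurably. Define
$$
Th(x,z)=\int_0^1h\{w^T\beta(\tau),z\}\,d\tau,\qquad
\hat Th(x,z)=\int_0^1h\{w^T\hat\beta(\tau),z\}\,d\tau .
$$

In the second step, each incomplete case $i$ receives probability weights $p_{i0},\ldots,p_{in}$ on the points $0,1/n,\ldots,1$. Given a class $\mathcal H$ of test functions, the weights $\hat p_{ij}$ minimize the convex criterion
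$$
D(\mathbf p)=\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i:\delta_i=0}\Big\{h(Y_i,Z_i)-\sum_{j=0}^np_{ij}\hat Th(j/n,Z_i)\Big\}\Big|. \tag{5}
$$
The estimator $\hat G_{\mathcal H}$ puts mass $1/n$ at $(X_i,Z_i,1)$ for each complete case, and mass $\hat p_{ij}/n$ at $(j/n,Z_i,0)$ for each incomplete case. It combines fractional imputation (Kim, 2011) with minimum-distance estimation of a mixing law (Deely and Kruse, 1968).

Let $\mathcal L$ consist of the 1-Lipschitz functions of $(\arctan y,z)$ that vanish at the origin. For $\mathcal H=\mathcal L$, the criterion (5) is a transport cost between finitely supported measures. Minimizing it is again a linear program.

**Theorem 3.1.** *Fix $p>0$ and $q\ge0$, and let $M\ge M_0(p,q)$. There are constants $c,C>0$ such that, for all large $n$,*
$$
\frac c{\sqrt{\log n}}\le\inf_{\tilde G}\sup_{\mathcal P_p}E\|\tilde G-G\|_{\rm KR}\le\sup_{\mathcal P}E\|\hat G_{\mathcal L}-G\|_{\rm KR}\le\frac C{\sqrt{\log n}}
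$$
*and*
$$
c\,\frac{\log\log n}{\log n}\le\inf_{\tilde G}\sup_{\mathcal P_{\exp}}E\|\tilde G-G\|_{\rm KR}\le\sup_{\mathcal P_{\exp}}E\|\hat G_{\mathcal L}-G\|_{\rm KR}\le C\,\frac{\log\log n}{\log n}.
$$
*The infima are over all estimators. The lower bounds remain valid if $\beta(\cdot)$ is known and $P(\delta=1\mid X,Z)\ge1/4$.*

One estimator is thus rate optimal in both regimes, without knowledge of the tails.

Moments can be estimated much faster. Let $\mathcal H_k$ consist of the functions
$$
h(y,z)=\big[\min\{\max(y,\ell_-(z)),\ell_+(z)\}\big]^jz^\alpha,\qquad j+|\alpha|\le k, \tag{6}
$$
where $\alpha$ is a multi-index and $\ell_\pm$ are affine functions with coefficients bounded by $(q+2)M$.

**Theorem 3.2.** *For each $k\ge1$, there is a constant $C=C(k,q,M)$ such that every law in $\mathcal P$ with $|\beta_0|\le M$ satisfies*
$$
E\Big|\int x^jz^\alpha\,d(\hat G_{\mathcal H_k}-G)\Big|\le Cn^{-1/2},\qquad j+|\alpha|\le k .
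$$

This covers the mean and variance of $X$ and its covariances with $Z$. It applies even when $\int_0^1\beta_1\,d\tau=0$, in which case $X$ has no effect on the conditional mean of $Y$. The proof constructs functions $h$ with $Th=x^jz^\alpha$. The existence of such a function is the type of representer condition assumed by Li et al. (2023).

## 4. Conclusions

For a bounded scalar covariate under (2), a quantile model that is linear at all levels identifies the nonignorable mechanism, provided that the complete cases have full rank and the slope is nonzero with all moments finite. Under C5–C6, the covariate distribution is recovered at a sharp logarithmic rate. For bounded outcomes, its moments are recovered at the parametric rate.

Theorems 2.1 and 2.4 concern only the conditional law of $Y$, so they also apply when completeness is needed in instrumental-variable or measurement-error models. Our rates are for the joint law of $(X,Z,\delta)$. Pointwise estimation of the mechanism would require smoothness assumptions and is not treated here.

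## 5. Appendix

We begin with three lemmas. Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the fixed quantities in the result being proved.

We use one standard empirical-process bound. If a uniformly bounded class of functions is of VC type, or is uniformly Lipschitz in a bounded finite-dimensional parameter, then
$$
E\sup_f|(\mathbb P_n-P)f|\le Cn^{-1/2} \tag{7}
$$
(van der Vaart and Wellner, 1996, Section 2.14).

**Lemma 5.1.** *Let $(a,b)$ be a quantile line, let $\Omega=\{\tau:b(\tau)>0\}$, and let $\nu_0=0$. If $H$ is continuously differentiable and $\int_\Omega\int_a^{a+b}|H'(y)|\,dy\,d\tau<\infty$, then*
$$
\Big|\int_\Omega\int H(a+xb)\,d\nu(x)\,d\tau\Big|\le\int|H'(y)|\,|\Delta_\nu(y)|\,dy .
$$

***The proof of Lemma 5.1.*** Write $\Delta_\nu=\Delta_++\Delta_-$, where
$$
\Delta_\pm(y)=\int_{\{\pm b>0\}}\nu\{x:a(\tau)+xb(\tau)\le y\}\,d\tau .
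$$
Since $\nu_0=0$, a level $\tau$ contributes to $\Delta_+(y)$ only if $a(\tau)\le y<(a+b)(\tau)$. A level $\tau'$ contributes to $\Delta_-(y)$ only if $(a+b)(\tau')\le y<a(\tau')$.

If both occurred at the same $y$, monotonicity of $a$ would give $\tau<\tau'$, while monotonicity of $a+b$ would give $\tau'<\tau$. Hence at most one of $\Delta_\pm(y)$ is nonzero, and $|\Delta_+|\le|\Delta_\nu|$. By integration by parts and Fubini's theorem, the double integral in the lemma equals $-\int H'\Delta_+\,dy$. ∎

**Lemma 5.2.** *Fix $\gamma\ge1$. For every integer $m\ge2\gamma$, there are mutually singular, absolutely continuous probability laws $G^\pm$ on $[0,1]$, with $\|G^+-G^-\|_{\rm KR}\ge c/m$, for which the following hold. Here $d(a,b)$ is the $L^1$ distance between the densities of the two mixtures $\int F(\cdot\mid x)\,dG^\pm(x)$.*

(a) *The Gaussian location line satisfies $d(\Phi^{-1},1)\le4/\sqrt{m!}$.*

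(b) *Some quantile line with $1\le b\le e^{2\gamma}$ satisfies $d(a,b)\le Ce^{-m^2}$.*

(c) *Some quantile line with $1\le b\le1+|a|$ satisfies $d(a,b)=0$.*

*In (b) and (c), the conditional densities are positive and continuous, and the density at $x=0$ is at most $C(1+y^2)^{-\gamma}$. The constants depend only on $\gamma$.*

***The proof of Lemma 5.2.*** We take $G^+-G^-$ proportional to a derivative of a kernel $K$. We then solve an integral equation for the density of $a$ by the classical parametrix method.

*Step 1: the mixing laws.* Put $N=2m+1$ and $\lambda=20N$. We use a standard cutoff (Hörmander, 1983, Section 1.4). Convolve the indicator of $(-\infty,3/4]$ with $N$ centered uniform densities of length $1/(4N)$ and with a smooth density supported in $[-1/8,1/8]$. The result $\chi$ is smooth, equals 1 on $(-\infty,1/2]$, vanishes on $[1,\infty)$, and satisfies $|\chi^{(j)}|\le(8N)^j$ for $j\le N$. Define
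$$
K(x)=\frac{\lambda^Nx_+^{N-1}e^{-\lambda x}}{(N-1)!}\,\chi(x).
$$
Then $K$ is supported in $[0,1]$, and $K^{(N-2)}$ is Lipschitz on $\mathbb R$.

The first factor is a gamma density with mean $1/20$, so $1/2\le\int K\le1$. Since $|\int x^jK^{(j)}|=j!\int K$,
$$
\|K^{(j)}\|_1\ge j!/2,\qquad j\le2m. \tag{8}
$$
The gamma density is a convolution of $N$ exponential densities, so its $j$th derivative has $L^1$ norm at most $(2\lambda)^j$ for $j\le2m$. Leibniz's rule gives $\|K^{(2m)}\|_1\le(48N)^{2m}$. Therefore $\|K^{(2m)}\|_1/\|K^{(m)}\|_1\le(Cm)^m$, and some $k\in\{m+1,\ldots,2m\}$ satisfies
$$
\|K^{(k)}\|_1\le Cm\|K^{(k-1)}\|_1 .
$$

Let $G^\pm$ have densities $2(K^{(k)})^\pm/\|K^{(k)}\|_1$. On the real line, the Wasserstein distance is the $L^1$ distance between distribution functions. Hence
$$
\|G^+-G^-\|_{\rm KR}=2\|K^{(k-1)}\|_1/\|K^{(k)}\|_1\ge c/m .
$$
For the standard normal density $\varphi$, the $L^2$ norm of the Hermite polynomials gives $\|\varphi*K^{(k)}\|_1\le\|\varphi^{(k)}\|_1\le\sqrt{k!}$. Together with (8), this proves (a).

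*Step 2: a slowly varying slope.* For $8\le A\le R\le\infty$, with $A$ finite, define
$$
\sigma(t)=\Big(\frac{1+t^2/A^2}{1+t^2/R^2}\Big)^{\gamma/k},\qquad u(t)=(1+t^2/R^2)^{-\gamma}.
$$
In this proof, $o(1)$ denotes a quantity tending to zero as $A\to\infty$, uniformly in $m$, $R$ and all arguments.

Since $\gamma/k\le1/2$, we have $1\le\sigma(t)\le(A^2+t^2)^{1/2}/A$. For real $t$, the complex disc $|\zeta-t|\le4\sigma(t)$ therefore stays at distance at least $(A^2+t^2)^{1/2}/2$ from $\pm iA$ and $\pm iR$. On this disc, the analytic continuations of $\log(1+\zeta^2/A^2)$ and $\log(1+\zeta^2/R^2)$ differ from their values at $t$ by at most $16/A$. Since $N\le2k$,
$$
\frac{\sigma(\zeta)}{\sigma(t)}=1+\frac{o(1)}N,\qquad\frac{u(\zeta)}{u(t)}=1+o(1). \tag{9}
$$
Cauchy's estimate gives $\sigma'=o(1)$. Thus, for large $A$, the map $t\mapsto t+x\sigma(t)$ is an increasing diffeomorphism of $\mathbb R$ for each $x\in[0,1]$.

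*Step 3: an exact positive solution.* We show that, for $A$ large enough depending only on $\gamma$, there is a continuous $g$ with $u/2\le g\le2u$ and
$$
Sg(y):=\int g(t)\,K\Big(\frac{y-t}{\sigma(t)}\Big)\frac{dt}{\sigma(t)}=u(y). \tag{10}
$$
Put $\theta(y)=\int_0^ydt/\sigma(t)$, and define the differential operator
$$
\mathcal Dv=(\sigma/\lambda)^Ne^{-\lambda\theta}\,(e^{\lambda\theta}v)^{(N)} .
$$
By (9), the function $\psi_t(x)=\lambda\{\theta(t+x\sigma(t))-\theta(t)-x\}$ is analytic and $o(1)$ on $|x|\le4$, with $\psi_t(0)=0$. For $0\le x\le1$, let
$$
J_t(x)=\frac1{(N-1)!}\frac{d^N}{dx^N}\big\{x^{N-1}e^{\psi_t(x)}\chi(x)\big\}.
$$
The $N$th distributional derivative of $x_+^{N-1}e^{\psi_t}\chi/(N-1)!$ is a unit point mass at zero plus $J_tI_{[0,1]}$. Applying $\mathcal D$ under the integral in (10) therefore gives $\mathcal DSg=g+\mathcal Eg$ in the sense of distributions, where
$$
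\mathcal Eg(y)=\int_0^1g(t)\Big\{\frac{\sigma(y)}{\sigma(t)}\Big\}^N\frac{e^{-\lambda x-\psi_t(x)}J_t(x)}{1+x\sigma'(t)}\,dx
$$
and $t=t(x,y)$ solves $t+x\sigma(t)=y$.

We bound $J_t$ on two ranges. For $j\ge1$, the $j$th Taylor coefficient of $e^{\psi_t}$ is at most $o(1)4^{-j}$ in absolute value. Hence, for $x\le1/2$,
$$
|J_t(x)|\le o(1)N\sum_{j\ge1}\binom{N+j-1}{j-1}(x/4)^{j-1}=o(1)N(1-x/4)^{-N-1}\le o(1)Ne^{Nx}.
$$
For $1/2\le x\le1$, Cauchy's estimate on a disc of radius one bounds the $j$th derivative of $x^{N-1}e^{\psi_t}$ by $2^NN^j$, for $j\le N$. Leibniz's rule gives $|J_t(x)|\le2^N(9N)^N/(N-1)!\le100^N$. Consequently,
$$
\int_0^1e^{-\lambda x}\sup_t|J_t(x)|\,dx\le o(1)+(100e^{-10})^N\le o(1)+1/200 .
$$
Together with (9), this shows that, for large $A$, the operator $\mathcal E$ has norm at most $1/10$ on the Banach space of continuous functions with finite norm $\sup|g/u|$.

Next, let $V(x)=e^{\psi_y(x)}u(y+x\sigma(y))/u(y)$. Then $V(0)=1$ and $|V|\le2$ on $|x|\le4$, so
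$$
\Big|\frac{\mathcal Du(y)}{u(y)}-1\Big|=\Big|\sum_{j=1}^N\binom Nj\lambda^{-j}V^{(j)}(0)\Big|\le2\sum_{j\ge1}80^{-j}=\frac2{79}.
$$
The Neumann series now shows that $g=(\mathrm{Id}+\mathcal E)^{-1}\mathcal Du$ satisfies $u/2\le g\le2u$.

Since $\mathcal D(Sg-u)=0$, the function $e^{\lambda\theta}(Sg-u)$ is a polynomial. The difference $Sg-u$ is bounded. Also $\theta(y)\to-\infty$ as $y\to-\infty$, because $\sigma$ grows at most linearly. The polynomial thus tends to zero at $-\infty$, so it vanishes. This proves (10), and we now fix $A$.

*Step 4: the quantile lines.* Let $f=g\sigma^{-k}/c_f$, where $c_f$ makes $f$ a probability density. Since $u\sigma^{-k}=(1+t^2/A^2)^{-\gamma}$, we have $c\le c_f\le C$ and $0<f(t)\le C(1+t^2)^{-\gamma}$. Let $a$ be the quantile function of $f$, and put $b=\sigma(a)$. By Step 2, $(a,b)$ is a quantile line with positive continuous conditional densities.

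For smooth compactly supported $H$, integration by parts and (10) give
$$
\iint H(t+x\sigma(t))K^{(k)}(x)f(t)\,dx\,dt=\frac{(-1)^k}{c_f}\int H^{(k)}\,Sg\,dy=\frac1{c_f}\int H\,u^{(k)}\,dy .
$$
By (8), $d(a,b)\le C\|u^{(k)}\|_1/k!$.

For $R=\infty$ we have $u\equiv1$, which proves (c). For $R=Ae^k$ we have $\sigma\le e^{2\gamma}$, and Cauchy's estimate on discs of radius $R/2$ gives $|u^{(k)}|\le4^\gamma k!(2/R)^ku$. Since $\int u\le\pi R$,
$$
d(a,b)\le C2^kR^{1-k}\le Ce^{-k(k-1)}\le Ce^{-m^2}.
$$
This proves (b). ∎

**Lemma 5.3.** *Uniformly over $\mathcal P$,*
$$
E\int_0^1\sup_{(x,z)\in[0,1]^{q+1}}\big|\arctan w^T\hat\beta(\tau)-\arctan w^T\beta(\tau)\big|\,d\tau\le Cn^{-1/6}.
$$
*If also $|\beta_0|\le M$, then $E\int_0^1|\hat\beta(\tau)-\beta(\tau)|\,d\tau\le Cn^{-1/2}$.*

***The proof of Lemma 5.3.*** Define
$$
\xi=n^{-1/2}+\sup_{\beta\in\mathbb R^{q+2},\,0<\tau<1}\big|(\mathbb P_n-P)\,\delta W\{I(Y\le W^T\beta)-\tau\}\big| .
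$$
By (7), $E\xi\le Cn^{-1/2}$. Taking limits in the intercept shows that $\xi$ also bounds the version with $I(Y<W^T\beta)$.

Condition C5 gives $E(\delta|W^Tv|)\ge c_1|v|$, where $c_1=1/(M\sqrt{q+2})$. Put $\eta=2\xi/c_1$. For $\tau\in(\eta,1-\eta)$, let
$$
\kappa(\tau)=\max_w\ w^T\{\beta(\tau+\eta)-\beta(\tau-\eta)\}.
$$
The maximum over the cube is attained at a vertex.

Fix the sample and put $v=\hat\beta(\tau)-\beta(\tau)$. The change in the check loss is
$$
W^Tv\int_0^1\big[I\{Y\le W^T(\beta(\tau)+sv)\}-\tau\big]\,ds,
$$
a form of the identity of Knight (1998). Its sum over the complete cases is nonpositive. Writing $F_W$ for the conditional distribution function of $Y$ at a new observation, we obtain
$$
\xi|v|\ge P\Big[\delta\int_0^{W^Tv}\{F_W(W^T\beta(\tau)+s)-\tau\}\,ds\Big]\ge\eta\{c_1|v|-\kappa(\tau)\}.
$$
The second inequality holds because the integrand is nonnegative for $s>0$, nonpositive for $s<0$, and at least $\eta$ in absolute value for $|s|>\kappa(\tau)$. Hence
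$$
|\hat\beta(\tau)-\beta(\tau)|\le2\kappa(\tau)/c_1. \tag{11}
$$

Optimality in the intercept gives $\mathbb P_n\delta\{I(Y\le W^T\hat\beta)-\tau\}\ge0$. Therefore
$$
P[\delta\{F_W(W^T\hat\beta)-\tau\}]\ge-\xi>-\eta P(\delta=1).
$$
It follows that $w^T\hat\beta(\tau)\ge w^T\beta(\tau-\eta)$ for some $w$. The bounded slopes and the symmetric argument then yield
$$
\beta_0(\tau-\eta)-C\le\hat\beta_0(\tau)\le\beta_0(\tau+\eta)+C. \tag{12}
$$

Suppose $\eta<1/2$, and put $R=\eta^{-1/3}$. By (11) and (12), the integrand in the lemma is at most $C/R$ whenever $\kappa(\tau)\le1/R$, or $\beta_0(\tau-\eta)>R$, or $\beta_0(\tau+\eta)<-R$.

For every other $\tau\in(\eta,1-\eta)$, the quantile function at some vertex, truncated to $[-R-C,R+C]$, increases by at least $1/R$ between $\tau-\eta$ and $\tau+\eta$. These increments integrate over $\tau$ to at most $C\eta R$. The remaining levels therefore have measure at most $C\eta R^2$.

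The integral in the lemma is thus at most $C\eta^{1/3}$. This bound is trivial when $\eta\ge1/2$, and Jensen's inequality gives the first assertion.

If $|\beta_0|\le M$, then $Y$ is bounded, and optimality in the intercept shows that $\hat\beta$ is bounded. Also $\int_\eta^{1-\eta}\kappa\,d\tau\le C\eta$ when $\eta<1/2$. The second assertion follows from (11). ∎

***The proof of Theorem 2.1.*** (i) After replacing $x$ by $1-x$ if necessary, we may assume that $\Omega=\{b>0\}$ has positive measure. Letting $y\to\infty$ in $\Delta_\nu(y)=0$ gives $\nu_0=0$.

Suppose that $\nu_0=\cdots=\nu_{j-1}=0$ for some $1\le j\le k$. Choose a smooth compactly supported $H$ equal to $y^j$ near zero, and put $H_R(y)=R^jH(y/R)$. Lemma 5.1 gives
$$
\int_\Omega\int H_R(a+xb)\,d\nu(x)\,d\tau=0 .
$$
Subtract from $H_R(a+xb)$ its Taylor polynomial of degree $j-1$ in $x$, which has $\nu$-integral zero. The remainder is bounded by $\|H^{(j)}\|_\infty b^j/j!$ and converges to $x^jb^j$ as $R\to\infty$. Dominated convergence gives $\nu_j\int_\Omega b^j\,d\tau=0$, so $\nu_j=0$.

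If all moments of $\nu$ vanish, then $\nu=0$ by the Weierstrass theorem.

(ii) Apply Lemma 5.2(c) with $\gamma=p+1$. ∎

***The proof of Theorem 2.2.*** Take two laws satisfying C1–C2 with the same observed-data distribution. Their conditional quantiles agree on the complete cases, so by C3 they have the same function $\beta$. The set of $w$ for which $w^T\beta(\cdot)$ is nondecreasing is closed and convex, and it carries both laws.

For almost every $z$ under the common law of $Z$ given $\delta=0$, consider the two conditional laws of $X$ given $(Z=z,\delta=0)$. They are supported in a common compact interval on which the quantiles do not cross. By C2, they produce the same mixture for $Y$.

If the interval is a point, the two laws agree. Otherwise, rescale it to $[0,1]$ and apply Theorem 2.1(i). When $\beta_1\not\equiv0$, the two conditional laws are equal, and hence so are the full-data laws.

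If $\beta_1\equiv0$, replacing $X$ by $X+1-\delta$ changes the full-data law. It preserves C1, C2 and the observed data. ∎

***The proof of Corollary 2.3.*** Fix $j$ and restrict to the subpopulation in which all covariates other than $X^{(j)}$ are observed. Include these covariates in $Z$. This subpopulation satisfies C1–C4, and its covariate law is equivalent to that of the population.

Theorem 2.2 identifies its response probability for $X^{(j)}$, the case with no missing values being trivial. By conditional independence, this probability equals $P(\delta^{(j)}=1\mid X,Z)$. Dividing the complete-case subdistribution by the product of these $d$ probabilities gives the law of $(Y,X,Z)$, and therefore the full-data law. ∎

***The proof of Theorem 2.4.*** Reflect $x$ if necessary and divide $y$ by $2M$. We may then assume that
$$
|b|\le1,\qquad\mathrm{Leb}\{b\ge c,\ |a|\le1\}\ge c,\qquad\|\Delta_\nu\|_*\le C\varepsilon .
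$$
Since $\|\nu\|_{\rm KR}\le1$, it is enough to consider small $\varepsilon$.

We pass from moments to the Wasserstein distance as in Kong and Valiant (2017). By Jackson's theorem, a 1-Lipschitz function on $[0,1]$ that vanishes at zero is within $C/m$ of a polynomial of degree $m$. This polynomial is bounded on $[0,1]$, so its absolute coefficients sum to at most $C_0^m$ for an absolute constant $C_0$. Thus
$$
\|\nu\|_{\rm KR}\le C/m+C_0^m\max_{j\le m}|\nu_j|. \tag{13}
$$
Inequality (3) will follow from the implication
$$
|\nu_{j_0}|\ge(2C_0)^{-m}\ \text{ for some }j_0\le m\quad\Longrightarrow\quad\varepsilon\ge e^{-Cm^2}. \tag{14}
$$
Indeed, we can then apply (13) with $m=\lfloor c\sqrt{\log(1/\varepsilon)}\rfloor$ and $c$ small. To prove (14), we find a scale at which one moment of $\nu$ dominates all the others. The idea is that of the central index in Wiman–Valiron theory (Hayman, 1974).

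*Step 1: choice of scale.* Let $\omega(t)=(1+t^2)^{-1/4}$ and $\Omega=\{b>0\}$. For $r\ge0$ and $j\ge1$, define
$$
B_j(r)=\int_\Omega b^j\omega(e^{-r}a)\,d\tau,\qquad A_j(r)=\frac{|\nu_j|}{j!}e^{-jr}B_j(r).
$$
Then $e^{-Cj}\le B_j\le1$, and $B_j$ is nonincreasing in $j$. With $\omega_1(t)=t^2(1+t^2)^{-5/4}$,
$$
B_j'(r)=\frac12\int_\Omega b^j\omega_1(e^{-r}a)\,d\tau\in[0,B_j(r)/2]. \tag{15}
$$
Hence, whenever $j>l$ and $\nu_j\nu_l\ne0$,
$$
\frac d{dr}\log\frac{A_j}{A_l}\le-\frac{j-l}2. \tag{16}
$$

Let $k(r)$ be the smallest index maximizing $A_j(r)$. It exists because $A_j\le1/j!$ and $A_{j_0}>0$. By (16), it is nonincreasing in $r$. Moreover, $1/k(0)!\ge A_{j_0}(0)\ge e^{-Cm}/m!$, which gives $k(0)\le Cm$. The function $\Lambda(r)=\log B_{k(r)}(r)$ is therefore nondecreasing, with values in $[-Cm,0]$.

Fix a large absolute constant $L$, and divide $[0,\infty)$ into closed blocks of length $3L$. The index $k(\cdot)$ is nonconstant on at most $Cm$ blocks, and $\Lambda$ increases by more than one on at most $Cm$ blocks. Hence, on one of the first $2Cm+1$ blocks, $k(\cdot)$ equals a constant $k$ and $\Lambda$ increases by at most one.

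The mean value theorem gives a point $r\le Cm$ in the middle third of that block at which the first inequality below holds. The second follows from (16), applied on $[r-L,r]$ for $j>k$ and on $[r,r+L]$ for $j<k$:
$$
B_k'(r)\le B_k(r)/L,\qquad A_j(r)\le e^{-|j-k|L/2}A_k(r)\quad(j\ge1). \tag{17}
$$

*Step 2: the test function.* Fix a smooth, real, even function $\vartheta$ supported in $1/2\le|s|\le2$, with integral one. For $l\in\mathbb Z$, put
$$
g_l(t)=\int(is)^le^{ist}\vartheta(s)\,ds .
$$
These functions are entire and real on $\mathbb R$, and $g_l'=g_{l+1}$. There is an absolute constant $C_1$ such that
$$
|g_l(t)|\le\frac{C_14^{|l|}}{1+t^2},\qquad|g_0(t)-\omega(t)|\le C_1\omega_1(t). \tag{18}
$$
The first bound follows by integrating by parts twice. The second holds near zero because $g_0$ and $\omega$ are even and equal to one at zero. It holds away from zero because $\omega_1$ and $\omega$ are comparable there.

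Take $H(y)=g_{-k}(e^{-r}y)$. By (18), its Taylor expansion can be integrated term by term:
$$
\int_\Omega\int H(a+xb)\,d\nu\,d\tau=\sum_{j\ge1}\frac{\nu_j}{j!}e^{-jr}\int_\Omega b^jg_{j-k}(e^{-r}a)\,d\tau. \tag{19}
$$
By (15), (17) and (18), the term $j=k$ has absolute value at least $(1-2C_1/L)A_k(r)$. The absolute values of the other terms sum to at most $C_1A_k(r)\sum_{l\ne0}(4e^{-L/2})^{|l|}$. For $L$ large enough, the absolute value of (19) is therefore at least
$$
A_k(r)/2\ge A_{j_0}(r)/2\ge e^{-Cm^2}.
$$
By Lemma 5.1, it is also at most
$$
C\varepsilon\sup_y(1+y^2)|H'(y)|\le C4^ke^r\varepsilon\le e^{Cm}\varepsilon .
$$
This proves (14), and hence (3).

*Step 3: exponential tails.* Only levels with $|a-y|\le1$ contribute to $\Delta_\nu(y)$, so now $|\Delta_\nu(y)|\le Ce^{-c|y|}$. Lemma 5.1 with $H(y)=y^l$, followed by the Cauchy–Schwarz inequality, gives
$$
\Big|\sum_{j=1}^l\binom lj\nu_j\int_\Omega a^{l-j}b^j\,d\tau\Big|\le(Cl)^l\varepsilon^{1/2}.
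$$
Put $\bar B_j=\int_\Omega b^j\,d\tau\ge e^{-Cj}$. For $1\le j\le m$, the probability density $b^jI_\Omega/\bar B_j$ is at most $e^{Cm}$. The $L^m$ norm of $a$ under this density is thus at most $Cm$. Consequently $\int_\Omega|a|^ib^j\,d\tau\le(Cm)^i\bar B_j$ for $i\le m$.

The numbers $u_l=|\nu_l|\bar B_l$ therefore satisfy
$$
u_l\le(Cm^2)^l\varepsilon^{1/2}+\sum_{1\le j<l}(Cm^2)^{l-j}u_j,\qquad l\le m .
$$
By induction, $u_l\le(2Cm^2)^l\varepsilon^{1/2}$. Then (13) gives $\|\nu\|_{\rm KR}\le C/m+(Cm)^{2m}\varepsilon^{1/2}$. Taking $m=\lfloor c\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor$ with $c$ small proves (4). ∎

***The proof of Theorem 3.1.*** *Step 1: a basic inequality.* Let $G_n$ be the empirical law of the $(X_i,Z_i,\delta_i)$, including the unobserved values. Put $\nu=\hat G_{\mathcal H}-G_n$. This measure is carried by $\{\delta=0\}$, so we regard it as a measure in $(x,z)$. Its $z$-marginal is zero, and $\|\nu\|\le2$. Define
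$$
e_n=\sup_{h\in\mathcal H}\|\hat Th-Th\|_\infty,\qquad
S_n=\sup_{h\in\mathcal H}\big|\mathbb P_n(1-\delta)\{h(Y,Z)-Th(X,Z)\}\big| .
$$
By C2, the summands in $S_n$ have mean zero.

For $\mathcal H=\mathcal L$ or $\mathcal H_k$, the functions $Th$ are uniformly Lipschitz in $x$. Comparing $\hat{\mathbf p}$ with the weights concentrated at the grid point nearest to $X_i$ gives $D(\hat{\mathbf p})\le S_n+e_n+C/n$. Hence
$$
\sup_{h\in\mathcal H}\Big|\int Th\,d\nu\Big|\le2S_n+2e_n+C/n. \tag{20}
$$

Now take $\mathcal H=\mathcal L$. Lemma 5.3 gives $Ee_n\le Cn^{-1/6}$. Approximating $h$ by step functions on a grid of mesh $s$ in $(\arctan y,z)$ gives $ES_n\le Cs+Cs^{-q-1}n^{-1/2}$, so $ES_n\le Cn^{-c}$. The same argument gives $E\|G_n-G\|_{\rm KR}\le Cn^{-c}$.

By Markov's inequality, the left side of (20) is at most $\varepsilon=n^{-c/2}$, except on an event of probability at most $Cn^{-c/2}$. The loss is bounded, so we may ignore this event.

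*Step 2: localization in $z$.* Put $J=\lceil\varepsilon^{-1/(q+3)}\rceil$. Let $\{\phi_l\}$ be the partition of unity on $[0,1]^q$ formed by tensor-product hat functions of mesh $1/J$, with nodes $z_l$. Let $\nu^l$ be the $x$-marginal of $\phi_l\nu$, and put $s_l=\int\phi_l\,d|\nu|$. Then $\nu^l$ has mass zero, $\|\nu^l\|\le s_l$, and $\sum_ls_l\le2$.

If $H(0)=0$ and $|H'(y)|\le(1+y^2)^{-1}$, then $H(y)\phi_l(z)/(CJ)$ belongs to $\mathcal L$. By C6, replacing $z$ by $z_l$ inside $H\{w^T\beta(\tau)\}$ changes its integral against $\phi_l\,d\nu\,d\tau$ by at most $Cs_l/J$. Taking the supremum over $H$ shows that, for the quantile line $(\beta_0+z_l^T\beta_2,\ \beta_1)$,
$$
\|\Delta_{\nu^l}\|_*\le C(J\varepsilon+s_l/J).
$$

When $s_l\ge J^{-q-1}$, the right side is at most $Cs_l/J$. Theorem 2.4, applied to $\nu^l/s_l$ with a larger fixed $M$, then gives $\|\nu^l\|_{\rm KR}\le Cs_l/\sqrt{\log J}$. The remaining $s_l$ sum to at most $C/J$. Therefore
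$$
\|\nu\|_{\rm KR}\le C/J+\sum_l\|\nu^l\|_{\rm KR}\le C/\sqrt{\log n}.
$$
On $\mathcal P_{\exp}$, use (4) in place of (3). This proves both upper bounds.

*Step 3: lower bounds.* Take $G^\pm$ and a quantile line $(a,b)$ from Lemma 5.2, with $\gamma=p+1$. Define two full-data laws as follows. Let $\beta=(a,b,0)$ and $P(\delta=1)=1/2$. Let $Z$ be uniform on the cube and independent of the other variables. Let
$$
X\mid\delta=1\ \sim\ \tfrac13\big(\mathrm{Unif}[0,1]+G^++G^-\big),\qquad X\mid\delta=0\ \sim\ G^\pm .
$$
Finally, let $Y=a(U)+Xb(U)$ for an independent uniform variable $U$.

The two laws have the same $\beta$ and satisfy $P(\delta=1\mid X,Z)\ge1/4$. Their targets are at Wasserstein distance at least $c/m$. The total variation distance between the observed samples is at most $n\,d(a,b)$.

For large $M$, the line in Lemma 5.2(b) puts both laws in $\mathcal P_p$. Here $n\,d(a,b)\to0$ when $m=\lceil\sqrt{2\log n}\rceil$. The line in Lemma 5.2(a) puts both laws in $\mathcal P_{\exp}$. Here $n\,d(a,b)\to0$ when $m=\lceil3\log n/\log\log n\rceil$. In each case, Le Cam's two-point inequality bounds the minimax risk below by $c/m$. ∎

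***The proof of Theorem 3.2.*** The functions in $\mathcal H_k$ are uniformly bounded, and uniformly Lipschitz in $y$ and in the coefficients of $\ell_\pm$. By (7), Lemma 5.3 and (20),
$$
E\sup_{h\in\mathcal H_k}\Big|\int Th\,d(\hat G_{\mathcal H_k}-G_n)\Big|\le Cn^{-1/2}.
$$
The moments of $G_n-G$ have expected absolute value at most $n^{-1/2}$. It remains to express each $x^jz^\alpha$ as a linear combination of functions $Th$, $h\in\mathcal H_k$, whose absolute coefficients sum to at most $C$.

By C1 and C5, $\beta$ is left-continuous and has right limits. The function $\beta_1$ is a difference of two bounded monotone functions, so its total variation is at most $C$. Suppose that $\mathrm{Leb}\{\beta_1\ge1/M\}\ge1/(2M)$; the case of a negative slope is symmetric.

Between any two maximal intervals of $\{\beta_1>0\}$ there is a point where $\beta_1\le0$. Thus at most $C$ of these intervals meet $\{\beta_1\ge1/M\}$. One of them, with endpoints $\tau_-<\tau_+$, therefore satisfies
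$$
\int_{\tau_-}^{\tau_+}\beta_1^j\,d\tau\ge c,\qquad1\le j\le k. \tag{21}
$$

Consider an endpoint $\tau^*$ of this interval that lies in $(0,1)$. One of the limits $\beta_1(\tau^*-)$ and $\beta_1(\tau^*+)$ is nonnegative. By maximality and left continuity, they are not both positive. Hence some convex combination of $\beta(\tau^*-)$ and $\beta(\tau^*+)$ has $x$-coefficient zero. It defines an affine function $\ell(z)$ such that, on the whole cube,
$$
w^T\beta(\tau)\le\ell(z)\le w^T\beta(\tau')\qquad\text{for }\tau<\tau^*<\tau'.
$$
Choose $\ell_\pm$ in this way at $\tau_\pm$. If $\tau_-=0$, take $\ell_-=-(q+2)M$, and if $\tau_+=1$, take $\ell_+=(q+2)M$.

The function $h$ in (6) then satisfies
$$
Th(x,z)=z^\alpha\Big[\tau_-\ell_-(z)^j+(1-\tau_+)\ell_+(z)^j+\int_{\tau_-}^{\tau_+}\{w^T\beta(\tau)\}^j\,d\tau\Big].
$$
For $j=0$, this equals $z^\alpha$. For $j\ge1$, it is a polynomial of total degree at most $j+|\alpha|$ with bounded coefficients. Its only term of degree $j$ in $x$ is $x^jz^\alpha$ times the integral in (21). Induction on $j$ gives the required representation. ∎

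## Reference

Andrews DWK. 2017. Examples of $L^2$-complete and boundedly-complete distributions. Journal of Econometrics, 199: 213–220.

Bartlett JW, Carpenter JR, Tilling K, Vansteelandt S. 2014. Improving upon the efficiency of complete case analysis when covariates are MNAR. Biostatistics, 15: 719–730.

Beran R, Hall P. 1992. Estimating coefficient distributions in random coefficient regressions. Annals of Statistics, 20: 1970–1984.

Canay IA, Santos A, Shaikh AM. 2013. On the testability of identification in some nonparametric models with endogeneity. Econometrica, 81: 2535–2559.

Deely JJ, Kruse RL. 1968. Construction of sequences estimating the mixing distribution. Annals of Mathematical Statistics, 39: 286–288.

D'Haultfœuille X. 2010. A new instrumental method for dealing with endogenous selection. Journal of Econometrics, 154: 1–15.

D'Haultfœuille X. 2011. On the completeness condition in nonparametric instrumental problems. Econometric Theory, 27: 460–471.

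Hayman WK. 1974. The local growth of power series: a survey of the Wiman–Valiron method. Canadian Mathematical Bulletin, 17: 317–358.

Hörmander L. 1983. The Analysis of Linear Partial Differential Operators I. Springer, Berlin.

Hu Y, Schennach SM, Shiu JL. 2017. Injectivity of a class of integral operators with compactly supported kernels. Journal of Econometrics, 200: 48–58.

Hu Y, Shiu JL. 2018. Nonparametric identification using instrumental variables: sufficient conditions for completeness. Econometric Theory, 34: 659–693.

Kim JK. 2011. Parametric fractional imputation for missing data analysis. Biometrika, 98: 119–132.

Knight K. 1998. Limiting distributions for $L_1$ regression estimators under general conditions. Annals of Statistics, 26: 755–770.

Koenker R, Bassett G. 1978. Regression quantiles. Econometrica, 46: 33–50.

Kong W, Valiant G. 2017. Spectrum estimation from samples. Annals of Statistics, 45: 2218–2247.

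Le D, Bariletto N, Rinaldo A, Ho N. 2026. Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

Li W, Miao W, Tchetgen Tchetgen E. 2023. Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. Journal of the Royal Statistical Society B, 85: 913–935.

Little RJ, Zhang N. 2011. Subsample ignorable likelihood for regression analysis with missing data. Journal of the Royal Statistical Society C, 60: 591–605.

Mattner L. 1993. Some incomplete but boundedly complete location families. Annals of Statistics, 21: 2158–2162.

Miao W, Tchetgen Tchetgen E. 2018. Identification and inference with nonignorable missing covariate data. Statistica Sinica, 28: 2049–2067.

Newey WK, Powell JL. 2003. Instrumental variable estimation of nonparametric models. Econometrica, 71: 1565–1578.

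van der Vaart AW, Wellner JA. 1996. Weak Convergence and Empirical Processes. Springer, New York.

Wu Y, Yang P. 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. Annals of Statistics, 48: 1981–2007.

Yang S, Wang L, Ding P. 2019. Causal inference with confounders missing not at random. Biometrika, 106: 875–888.

Yuan X, Dong X. 2017. Weighted empirical likelihood for quantile regression with nonignorable missing covariates. arXiv:1703.01866.

Zuo S, Wang Y, Yang F. 2026. Identification and estimation of the conditional average treatment effect with nonignorable missing covariates, treatment, and outcome. arXiv:2602.19378.
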